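# Switching Cost Is a Time Change: A Universal Reduction for Online Linear Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparator adaptive algorithms have been extended to switching costs one potential function at a time. We give a single extension that applies to all of them. Take any norm, any convex domain and any algorithm for online linear optimization with Lipschitz constant $G$. We construct an algorithm whose regret plus $\lambda$-weighted switching cost after $T$ rounds is at most the original regret bound, averaged over a concentrated random horizon of about $(2\lambda/G+4)T$ rounds. This holds for all comparators and horizons at once, with no dependence on the dimension. The rate $2\lambda/G+1$ is necessary, and starting from a continuous-time potential we approach it arbitrarily closely. In particular, supersolutions of the backward heat equation can be discretized without any bounds on their higher derivatives, and in the scaling limit switching costs do nothing except multiply time by $1+2\lambda/G$. The proof runs a biased random walk along the trajectory of the learner.

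## 1 Introduction

In *Online Linear Optimization* (OLO), a learner repeatedly picks a point $x_t$ in a convex set $\mathcal X$ and is then charged $\langle g_t,x_t\rangle$ by an adversary. Its regret is the excess of its total loss over that of a fixed comparator $u\in\mathcal X$.

A regret guarantee is a function of two variables, the horizon $T$ and the comparator $u$. Minimax algorithms make this function small at one horizon, uniformly in $u$. Anytime algorithms control all horizons. *Comparator adaptive* algorithms favor comparators near a prior guess, at some expense to distant ones. These trade-offs are incomparable, and each has its own algorithms in each geometry.

When movement is costly, the quantity of interest becomes the *augmented regret*

$$
\mathrm{Regret}^\lambda_T(u)=\sum_{t=1}^T\langle g_t,x_t-u\rangle+\lambda\sum_{t=1}^{T-1}\|x_{t+1}-x_t\|.
$$

Adaptive algorithms move aggressively, so it is not clear which of their guarantees survive.

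Zhang, Cutkosky and Paschalidis [ZCP22c] showed that the optimal comparator adaptive rate on the real line does survive. They found their algorithm by a formal continuous-time limit, in which the switching cost changes the diffusivity of a backward heat equation from $1/2$ to $\lambda+1/2$. Their discrete-time proof treats one particular solution of this equation, and needs the larger diffusivity $4\lambda+2$. They pointed out that no general argument was available for returning from continuous to discrete time, and asked how far the approach extends. This leaves two questions.

1. Which regret guarantees survive switching costs, and at what price?
2. Is every continuous-time potential usable in discrete time, with the diffusivity that the formal limit predicts?

The present paper answers both, for arbitrary guarantees of the form above.

### 1.1 Contribution

Suppose that the gradients have dual norm at most $G$, and put $\kappa=G^2+2\lambda G$.

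1. **Every guarantee survives (Theorem 1).** The worst-case regret of any algorithm, as a function of $(T,u)$, can be used as a regularizer. The resulting algorithm pays for switching by spending $2\lambda/G+4$ rounds of the original guarantee on each actual round.

2. **Every potential can be discretized (Theorem 2).** A continuous-time guarantee holds in discrete time, with switching costs, on a random clock whose rate is arbitrarily close to $\kappa$. For smooth guarantees that are concave in time, the clock can be taken deterministic, with reading at most $\kappa T+2\lambda^2$ (Theorem 4).

3. **The rate $\kappa$ is exact (Theorem 3).** When time is measured in units of $\kappa$, the set of guarantees attainable in the scaling limit does not depend on $(G,\lambda)$. For example, on every compact domain, switching costs multiply the leading constant of the minimax regret by exactly $\sqrt{1+2\lambda/G}$ (Theorem 5).

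Theorems 1–3 put no structure on the dependence on time beyond polynomial growth. They cover fixed-horizon and anytime guarantees alike.

### 1.2 Related work

**Switching cost.** Order-optimal minimax bounds for experts are classical [KV05, GVW10]. Comparator adaptive bounds were obtained in [ZCP22a, ZCP22c]. Recent work treats dynamic and strongly adaptive regret with time-varying movement costs [QJEZ26, JEQZ26]. These results concern specific algorithms and hold up to constant or logarithmic factors. We consider only fixed comparators, but arbitrary algorithms and norms. Azimzadeh and Bayraktar [AB26] derive continuum limits for a different game, in which the adversary sees the expert previously sampled. There a fixed switching cost forces linear regret.

**Continuous-time approach.** Drenska and Kohn [DK20] proved convergence of the experts game to a PDE. Algorithms have been derived from such PDEs by controlling higher derivatives of a given potential [KKW20, ZCP22b, FHP+26]. For particular potentials, Harvey et al. [HLPR20, HLP24] showed that discretization loses nothing. Closest in generality is the work of Zhang and Ramdas [ZR26], who efficiently handle all Lipschitz convex terminal conditions with additive error $O(\log T)$. Their setting is one-dimensional, has a fixed horizon, and has no switching cost.

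**Universal algorithms.** The idea of building a regularizer or potential from the game itself goes back to Pisier [Pis75], and was developed for online learning in [SST11, FRS18, GSJ24]. Our Lemma 1 is an observation of this kind. Adding a movement penalty to a leader-type update is also a familiar device; see, e.g., [ABL+13].

**Transaction costs.** In option pricing, proportional transaction costs are known to act as an increase in volatility [Lel85, BV92, Kus95, BDP17]. The persistent random walk in our lower bound, and the martingale attached to it, are the additive analogue of the construction of Boyle and Vorst [BV92]. To our knowledge, the nonasymptotic upper bound and its proof are new.

### 1.3 Notation

$\|\cdot\|$ is any norm on $\mathbb R^d$, and $\|\cdot\|_*$ is its dual. We write $S_t=-\sum_{i\le t}g_i$. The letter $K$ denotes absolute constants. The variable $\zeta$ is the exit time of standard Brownian motion from $(-1,1)$; it has mean one, an exponential tail and no atoms. A function of time and $u$ is *tame* if, for each fixed $u$, it is finite and grows at most polynomially in time. Monotonicity is meant in the weak sense.

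## 2 OLO with switching cost

### 2.1 The setting

Let $\mathcal X\subseteq\mathbb R^d$ be nonempty, closed and convex. In the *game $(G,\lambda)$*, with $G>0$ and $\lambda\ge0$, the gradients satisfy $\|g_t\|_*\le G$ and performance is measured by the augmented regret. Algorithms are deterministic. Against an oblivious adversary this loses nothing, since a randomized prediction can be replaced by its mean.

The *regret function* of an algorithm is

$$
r(T,u)=\sup_{g_1,\dots,g_T}\mathrm{Regret}^\lambda_T(u),\qquad r(0,u)=0.
$$

It is nonnegative and increasing in $T$, since the adversary may play zero gradients. It is convex and lower semicontinuous in $u$, being a supremum of affine functions. We only consider algorithms whose regret function is tame, which is automatic on bounded domains.

### 2.2 Regret functions as regularizers

We use only one property of a switching-free algorithm.

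**Definition 1.** A function $\psi:\{0,1,\dots\}\times\mathcal X\to[0,\infty)$ is *$\delta$-admissible* if it is tame, lower semicontinuous in $u$, and satisfies

$$
\psi(n,u)+\delta\|w\|\le\tfrac12\big[\psi(n+1,u+w)+\psi(n+1,u-w)\big]\quad\text{whenever }u\pm w\in\mathcal X. \tag{1}
$$

Taking $w=0$ shows that $\psi$ is increasing in $n$.

**Lemma 1.** *The regret function of any algorithm for the game $(\delta,0)$ is $\delta$-admissible.*

*Proof.* Choose $h$ with $\|h\|_*\le1$ and $\langle h,w\rangle=\|w\|$. After any $n$ rounds, append the gradient $\mp\delta h$. The regret against $u\pm w$ is then

$$
\mathrm{Regret}^0_n(u)\pm\langle S_n,w\rangle\mp\delta\langle h,x_{n+1}-u\rangle+\delta\|w\|.
$$

Average over the sign and take the supremum over the first $n$ rounds. ∎

Our regularizer is $\psi$ averaged over a random time. Fix an integer $k\ge1$ and set

$$
\delta=G/k,\qquad A=2+\lambda/\delta,\qquad B=A+k.
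$$

Define a Markov chain $Z_n$ on $\mathbb Z$ with $Z_0=0$, and call the multiples of $k$ *posts*. At a post, with probability $k/(A+B)$, the chain takes a *free step* of $+1$. In all other cases it takes a *fair step* of $\pm1$. The clock $\theta_n$ counts the fair steps among the first $n$ steps. The chain drifts to $+\infty$, and we let $\tau_t$ be the reading of the clock at the last visit to the post $tk$.

> **Algorithm 1.** OLO with switching costs from an admissible function.
>
> **Require:** an integer $k\ge1$ and a $\delta$-admissible $\psi$, where $\delta=G/k$. Define $P_t(x)=\mathbb E\,\psi(\tau_t,x)$.
>
> 1. Choose $x_1\in\arg\min_{x\in\mathcal X}P_0(x)$.
> 2. For $t=1,2,\dots$, predict $x_t$, receive $g_t$, and choose
> $$x_{t+1}\in\arg\min_{x\in\mathcal X}\big\{P_t(x)-\langle S_t,x\rangle+\delta\|x-x_t\|\big\}.$$

The algorithm is deterministic and does not know the horizon. Its movement penalty has weight $\delta$, and $\lambda$ enters only through the clock.

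### 2.3 Universal regret bound

**Theorem 1.** *Algorithm 1 is well defined, and for all $u\in\mathcal X$ and $T\ge1$ it guarantees*

$$
\mathrm{Regret}^\lambda_T(u)\le\mathbb E\,\psi(\tau_T+1,u).
$$

*With $\kappa_\delta=G^2+2\lambda G+3G\delta$, the variable $\sigma_T=\delta^2(\tau_T+1)$ satisfies*

$$
\mathbb E\,\sigma_T\le\kappa_\delta T+36(G+\lambda)^2, \tag{2}
$$

$$
\mathbb P\Big(\sqrt{\sigma_T}>\sqrt{\kappa_\delta T}+K(G+\lambda)y\Big)\le3e^{-y^2}\quad\text{for all }y\ge1. \tag{3}
$$

Two choices of $k$ are of particular interest. In both, let $b$ be concave and increasing in its first argument, so that Jensen's inequality applies.

1. Take $k=1$. If any algorithm for the game $(G,0)$ has regret at most $b(T,u)$ for all $T$ and $u$, then Algorithm 1 achieves
$$
\mathrm{Regret}^\lambda_T(u)\le b\big((2\lambda/G+4)\,T+36(1+\lambda/G)^2,\;u\big).
$$
No such reduction can have a rate below $2\lambda/G+1$, by Theorem 3.

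2. Take $k$ large. If a switching-free algorithm has a second-order bound $b(\sum_t\|g_t\|_*^2,u)$, we may regard it as an algorithm for the game $(\delta,0)$. We then obtain the same bound with $\sum_t\|g_t\|_*^2$ replaced by the right side of (2), and $\kappa_\delta\to\kappa$ as $k\to\infty$.

**Proof sketch of Theorem 1.** Join the predictions $x_1,\dots,x_{T+1}$ by a polygonal path and cut each segment into $k$ equal pieces. Put $x_0=x_1$ and $w_t=(x_{t+1}-x_t)/k$. We let the chain $Z_n$ walk along this path, with $x_{t+1}$ placed at the post $tk$, and follow the value of $\psi$ at the current clock and position.

Inside a segment, (1) says that this value grows by $\delta\|w_t\|$ per step on average. The difficulty is at the posts, where the path turns. The clock readings at visits to the post $tk$ have the same law as $\tau_t$, so the total effect of these visits is governed by $P_t$. This is the regularizer that defines $x_{t+1}$, and the movement penalty compensates for the turn.

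**Lemma 2.** *Let $P_t^+(x)=\mathbb E\,\psi(\tau_t+1,x)$. For all $t\ge0$ and $z\in\mathcal X$,*

$$
P_t^+(x_{t+1}-w_t)+P_t^+(z)-2P_t(x_{t+1})\ge2\delta\|w_t\|+\langle S_t,z-x_{t+1}-w_t\rangle, \tag{4}
$$

$$
P_t(z)-P_t(x_{t+1})\ge\langle S_t,z-x_{t+1}\rangle-\delta\|z-x_{t+1}\|. \tag{5}
$$

The constants $A$ and $B$ are chosen so that the expected growth along the $t$-th segment is at least $\lambda\|x_{t+1}-x_t\|+\langle S_t,x_{t+1}-x_t\rangle$. Summation by parts turns the total into the augmented regret. Appendix A gives the full proof.

### 2.4 Continuous-time potentials

We write $s$ for continuous time. The analogue of Definition 1 is a Brownian mean value inequality.

**Definition 2.** A function $\psi:[0,\infty)\times\mathcal X\to[0,\infty)$ is *admissible* if it is tame, increasing in $s$, lower semicontinuous in $u$, and satisfies

$$
\psi(s,u)+\delta\|w\|\le\tfrac12\,\mathbb E\big[\psi(s+\delta^2\zeta,u+w)+\psi(s+\delta^2\zeta,u-w)\big] \tag{6}
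$$

for all $\delta>0$ and $u\pm w\in\mathcal X$.

The regret bounds produced by continuous-time potentials belong to this class.

**Lemma 3.** *Let $V\in C^{1,2}((0,\infty)\times\mathbb R^d)$ satisfy $V(s,0)\le0$ and*

$$
\partial_sV+\tfrac12\max_{\|h\|_*\le1}\nabla^2V[h,h]\le0. \tag{7}
$$

*Put $\psi(s,u)=\sup_S\{\langle S,u\rangle-V(s,S)\}$ for $s>0$, and $\psi(0,u)=0$. If $\psi$ is tame on $\mathcal X$, then it is admissible.*

**Theorem 2.** *For every admissible $\psi$ and every $k\ge1$, an instance of Algorithm 1 guarantees*

$$
\mathrm{Regret}^\lambda_T(u)\le\mathbb E\,\psi(\sigma_T,u)\qquad\text{for all }u\in\mathcal X,\ T\ge1.
$$

*Here the law of $\sigma_T$ depends only on $(G,\lambda,k,T)$, and it satisfies (2) and (3) with $\kappa_\delta=\kappa+3G^2/k$.*

There is no error term involving the dimension or the derivatives of the potential. The whole cost of discretization lies in the clock.

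For the converse we use the scaling of [ZCP22c]. Given $(G,\lambda)$ and a sequence $\varepsilon_j\to0$, take algorithms for the games $(\varepsilon_jG,\varepsilon_j\lambda)$, with regret functions $r_j$. Put

$$
\bar r_j(s,u)=r_j\big(\lfloor s/(\varepsilon_j^2\kappa)\rfloor,u\big).
$$

Call a function $b(s,u)$ *attainable* if the algorithms can be chosen so that $\sup_j\bar r_j$ is tame and $\limsup_j\bar r_j\le b$ pointwise.

**Theorem 3.** *Let $b:[0,\infty)\times\mathcal X\to[0,\infty)$ be continuous in $s$. The following are equivalent.*

1. *$b$ is attainable for some $(G,\lambda)$, along some sequence $\varepsilon_j\to0$.*
2. *$b\ge\psi$ for some admissible $\psi$.*
3. *$b$ is attainable for every $(G,\lambda)$, along every sequence $\varepsilon_j\to0$.*

*The implication from 1 to 2 does not require continuity.*

Thus the diffusivity $\lambda+1/2$ predicted in [ZCP22c] for $G=1$ is correct in every norm and for every trade-off. Their derivation considers only algorithms that follow the gradient of a potential. Theorem 3 shows that no other algorithm does better.

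### 2.5 A deterministic clock

Algorithm 1 requires averages of $\psi$, which may be expensive to compute. Concavity in time removes the need to average. Let $\beta=\frac23G^2+2\lambda G+2\lambda^2$, and define

$$
s_1=\beta,\qquad s_{t+1}=s_t+\|g_t\|_*\sqrt{2\beta-\|g_t\|_*^2/3}.
$$

**Theorem 4.** *Let $\psi\ge0$ be $C^2$ on $(0,\infty)\times\mathcal X$ and concave in $s$. Suppose that*

$$
\partial_s\psi+\tfrac12\nabla^2\psi[v,v]\ge\|v\|\qquad\text{for all }v\in\operatorname{span}(\mathcal X-\mathcal X). \tag{8}
$$

*Then the predictions $x_t=\arg\min_{x\in\mathcal X}\{\psi(s_t,x)-\langle S_{t-1},x\rangle\}$ guarantee, for all $u\in\mathcal X$ and $T\ge1$,*

$$
\mathrm{Regret}^\lambda_T(u)\le\psi(s_T+G^2/3,\,u)\le\psi(\kappa T+2\lambda^2,\,u).
$$

For $\lambda=0$, the continuous-time bound holds unchanged. The first inequality is also gradient adaptive, since $s_T\le\beta+\sqrt{2\beta}\sum_{t<T}\|g_t\|_*$.

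The theorem has a dual form. Let $V$ be as in Lemma 3, and suppose that it is smooth, jointly convex in $(s,S)$, and superlinear in $S$ with $\nabla^2V\succ0$. Its conjugate $\psi$ is then smooth and concave in $s$, with $\partial_s\psi=-\partial_sV$ and $\nabla^2\psi=(\nabla^2V)^{-1}$. Hence (7) implies (8). On $\mathbb R^d$ the algorithm is simply $x_t=\nabla V(s_t,S_{t-1})$.

For example, take the Euclidean norm and the potential

$$
V(s,S)=\frac{C}{\sqrt{1+s}}\exp\Big(\frac{\|S\|^2}{2(1+s)}\Big)-C,
$$

of the type used in [MO14]. It satisfies (7), and $V+C$ is jointly log-convex. The maximizer in the conjugate has $q=\|S\|^2/(1+s)$ with $qe^q=\|u\|^2(1+s)^2/C^2$. Since $e^q-1\le qe^q$, we obtain in every dimension

$$
\mathrm{Regret}^\lambda_T(u)\le C+\|u\|\sqrt{H\log\big(1+\|u\|^2H^2/C^2\big)},\qquad H=\kappa T+2\lambda^2+1.
$$

## 3 Minimax regret and experts with switching cost

A guarantee tuned to one horizon is not concave in time, so here we need the random clock. For compact $\mathcal X$, let $\mathrm{Val}_T(G,\lambda)$ be the infimum of $\sup_ur(T,u)$ over all algorithms.

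**Theorem 5.** *For every norm and every compact convex $\mathcal X$, there is a constant $c_{\mathcal X}<\infty$ such that, for all $G>0$ and $\lambda\ge0$,*

$$
\lim_{T\to\infty}\frac{\mathrm{Val}_T(G,\lambda)}{\sqrt{(G^2+2\lambda G)\,T}}=c_{\mathcal X}.
$$

*Moreover, for every $T\ge1$,*

$$
\mathrm{Val}_T(G,\lambda)\le c_{\mathcal X}\Big(\sqrt{(G^2+2\lambda G)\,T}+K(G+\lambda)\sqrt{\log(eT)}\Big).
$$

The relative error in the upper bound is the same for all domains and norms.

Consider *Learning with Expert Advice* with $d$ experts, losses in $[0,1]$, an oblivious adversary, and a charge $c$ for each change of expert. In expectation, this is OLO on the simplex with movement cost $c$ times the total variation distance [DM19]. After centering the losses, it is the game $(1/2,c/2)$ for the $L_1$ norm.

Theorem 5 shows that, for every $d$, the charge multiplies the leading term of the minimax regret by $\sqrt{1+2c}$. Without switching costs, the leading terms for two, three and four experts are $\sqrt{T/(2\pi)}$, $\sqrt{8T/(9\pi)}$ and $\sqrt{\pi T/8}$ [Cov65, ABG17, BEZ20]. With switching costs they are therefore

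$$
\sqrt{\frac{(1+2c)T}{2\pi}},\qquad\sqrt{\frac{8(1+2c)T}{9\pi}},\qquad\sqrt{\frac{\pi(1+2c)T}{8}}.
$$

## 4 Conclusion

Any regret guarantee that depends on the horizon and the comparator can be transferred to the game with switching costs by changing its clock. In the scaling limit the transfer is reversible, and its rate is exactly $1+2\lambda/G$. The same argument discretizes continuous-time potentials. Some questions remain open.

- For $k=1$, the best universal rate lies between $2\lambda/G+1$ and $2\lambda/G+4$. What is its value?
- Algorithm 1 needs to evaluate an admissible function, and the exact regret function of an algorithm may be hard to compute. Can the same rate be obtained efficiently from its predictions alone?
- Is there an equally sharp time change for moving comparators?

# Appendix

**Organization.** Appendix A proves Theorem 1. Appendix B proves the results of Section 2.4. Appendices C and D prove Theorems 4 and 5.

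## A Details on the universal bound

### A.1 Properties of the clock

Put

$$
\mu=\frac{k}{A+B},\qquad\rho=\frac AB,\qquad\nu=k(A+B-1),
$$

so that $\delta^2\nu=\kappa_\delta$. From a post, the chain moves up with probability $B/(A+B)$ and down with probability $A/(A+B)$. In either direction, it reaches the neighboring post before returning with probability $1/k$. The passages between neighboring posts therefore form a simple random walk with drift $\mu$. This walk ever descends $i$ levels with probability $\rho^i$. In particular, every nonnegative site is visited almost surely.

**Lemma 4.** *Let $t\ge0$.*

*(a) For every $f\ge0$, we have $\mathbb E\sum_nf(\theta_n)\mathbf 1[Z_n=tk]=(A+B)\,\mathbb Ef(\tau_t)$.*

*(b) The expected number of visits to sites strictly between $tk$ and $(t+1)k$ is $(k-1)(A+B)$.*

*Proof.* Given the past, a visit to a post is the last one with probability

$$
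\frac B{A+B}\cdot\frac1k\cdot(1-\rho)=\frac1{A+B}.
$$

This proves (a). It also shows that the expected number of upward steps from $tk$ is $B$.

Each bond in $[0,\infty)$ is crossed upward exactly once more than downward. At a site that is not a post, upward and downward departures have the same expected number. By induction, the site $tk+j$ is visited $2(B-j)$ times in expectation, for $1\le j<k$. Summing over $j$ gives (b). ∎

**Proof of (2).** Given that a site is visited, the expected number of fair steps taken from it depends only on its residue modulo $k$. By Lemma 4, these numbers add up to $(k-1)(A+B)+2A=\nu$ over one period.

The sites $1,\dots,Tk$ thus contribute at most $\nu T$ to $\mathbb E\tau_T$. Divide the remaining sites on each side into blocks of length $k$, numbered $i=0,1,\dots$ outward. The $i$-th lower block is reached with probability $\rho^i$. A step from the $i$-th upper block is followed by a visit to $Tk$ with probability at most $\rho^i$. Hence

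$$
\mathbb E[\tau_T+1]\le\nu T+\frac{2\nu}{1-\rho}+1\le\nu T+4B^2.
$$

Finally, $\delta B=G+\lambda+2\delta\le3(G+\lambda)$. ∎

**Proof of (3).** Let $\chi_i=\pm1$ be the direction of the $i$-th passage between neighboring posts, and let $\xi_i$ be its number of fair steps. These pairs are i.i.d., and $\mathbb E\chi_i=\mu$.

During a passage, the distance from the starting post is a reflected simple random walk stopped at $k$. Its duration has mean $k^2$ and an exponential tail at scale $k^2\le\nu$. On average $k$ of its steps leave the post. Thus $\mathbb E\xi_i=k^2-k\mu=\mu\nu$. The variables $D_i=\xi_i-\nu\chi_i$ are therefore centered and subexponential at scale $K\nu$.

Put $Y_j=\chi_1+\dots+\chi_j$, and let $N$ be the last index with $Y_N=T$. Then $Y_{N+1}=T+1$, so

$$
\tau_T\le\sum_{i\le N+1}\xi_i=\nu(T+1)+\sum_{i\le N+1}D_i.
$$

By Hoeffding's lemma, $\exp(-\mu Y_j+j\mu^2/2)$ is a supermartingale. The maximal inequality gives $\mathbb P(N\ge n)\le\exp(\mu T-n\mu^2/2)$. This is at most $e^{-y^2}$ for $n=\lceil2T/\mu+2y^2/\mu^2\rceil$.

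By the maximal form of Bernstein's inequality, outside another event of probability $e^{-y^2}$,

$$
\max_{j\le n}\sum_{i\le j}D_i\le K\nu\,(y\sqrt n+y^2).
$$

Since $\kappa_\delta/\mu\le20(G+\lambda)^2$, outside these two events we have

$$
\sigma_T\le\kappa_\delta T+K(G+\lambda)y\sqrt{\kappa_\delta T}+K(G+\lambda)^2y^2.
$$

This proves (3), in fact with $2e^{-y^2}$ on the right. ∎

The same estimates show that the total number of steps before the last visit to a post has an exponential tail. Together with tameness, this makes all sums below absolutely integrable.

### A.2 The predictions

**Existence.** Fix $u_0\in\mathcal X$. Applying (1) at the midpoint of $u_0$ and $u$ gives

$$
\psi(n+1,u)\ge2\psi\big(n,\tfrac{u+u_0}2\big)+\delta\|u-u_0\|-\psi(n+1,u_0).
$$

By induction, there are finite constants $C_n$, independent of $u$, such that

$$
\psi(n,u)\ge n\delta\|u-u_0\|-C_n. \tag{9}
$$

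We have $\mathbb E\tau_0>0$. For $t\ge1$, we have $\delta\,\mathbb E\tau_t\ge\delta(\nu t-1)\ge3Gt$. In both cases $\delta\,\mathbb E\min(\tau_t,n)>\|S_t\|_*$ for large $n$. By (9) and monotonicity, $P_t-\langle S_t,\cdot\rangle$ is coercive. It is lower semicontinuous by Fatou's lemma, so the minimizers in Algorithm 1 exist.

**Proof of Lemma 2.** Write $x=x_{t+1}$. For every $m\in\mathcal X$, the optimality of $x$ gives

$$
P_t(m)-P_t(x)\ge\langle S_t,m-x\rangle-\delta\big(\|m-x_t\|-\|x-x_t\|\big). \tag{10}
$$

This also holds for $t=0$, where $S_0=0$ and $x_0=x_1$. The triangle inequality now gives (5).

For (4), let $m$ be the midpoint of $x-w_t$ and $z$, and put $\ell=\|m-(x-w_t)\|$. By (1), the left side of (4) is at least

$$
2\big[P_t(m)-P_t(x)\big]+2\delta\ell.
$$

We have $\|m-x_t\|\le\ell+(k-1)\|w_t\|$ and $\|x-x_t\|=k\|w_t\|$. Thus (10) yields

$$
P_t(m)-P_t(x)\ge\langle S_t,m-x\rangle-\delta\ell+\delta\|w_t\|.
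$$

The terms in $\ell$ cancel, and $2(m-x)=z-x-w_t$. ∎

### A.3 Proof of Theorem 1

It remains to prove the regret bound. Fix $g_1,\dots,g_T$ and $u$. The points $x_1,\dots,x_{T+1}$ are then fixed, and all expectations refer to the chain.

**Step 1: the walk on the trajectory.** Define $U:\mathbb Z\to\mathcal X$ by $U(tk)=x_{t+1}$ for $0\le t\le T$. Interpolate linearly between posts, and let $U$ be constant on each side of $[0,Tk]$.

Put $\Psi_n=\psi(\theta_n,U(Z_n))$, and let $L$ be the step of the last visit to $Tk$. Since $\Psi_0\ge0$,

$$
\psi(\tau_T+1,u)\ge\sum_{n<L}(\Psi_{n+1}-\Psi_n)+\big[\psi(\tau_T+1,u)-\Psi_L\big]. \tag{11}
$$

Every step from a site below $Tk$ occurs before $L$, and so does every downward step from $Tk$. Such steps may therefore be summed over all $n$ and estimated by conditional expectations, although $L$ is not a stopping time.

**Step 2: sites below $Tk$.** A step from a negative site leaves $U$ unchanged, so its increment is nonnegative.

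For $1\le t\le T$, consider the sites strictly between $(t-1)k$ and $tk$. By (1) and Lemma 4(b), their expected contribution is at least

$$
(k-1)(A+B)\,\delta\|w_t\|. \tag{12}
$$

For $0\le t<T$, Lemma 4(a) shows that the expected contribution of the post $tk$ equals

$$
A\big[P_t^+(x_{t+1}-w_t)+P_t^+(x_{t+1}+w_{t+1})-2P_t(x_{t+1})\big]+k\big[P_t(x_{t+1}+w_{t+1})-P_t(x_{t+1})\big].
$$

By Lemma 2 and $B=A+k$, this is at least

$$
2A\delta\|w_t\|-A\langle S_t,w_t\rangle+B\langle S_t,w_{t+1}\rangle-k\delta\|w_{t+1}\|. \tag{13}
$$

**Step 3: the last post.** Write $x=x_{T+1}$. Three kinds of terms remain in (11).

- Downward steps from $Tk$ contribute $A[P_T^+(x-w_T)-P_T(x)]$.
- Given the past, a visit to $Tk$ starts an upward excursion that returns with probability $(B-1)/(A+B)$. During such an excursion $U$ is constant and the clock advances by at least one. These excursions contribute at least $(B-1)[P_T^+(x)-P_T(x)]$, and hence at least $(A-1)[P_T^+(x)-P_T(x)]$.
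- The final bracket contributes $P_T^+(u)-P_T(x)$.

Apply (4) with $z=u$ and weight $1$, and with $z=x$ and weight $A-1$. The three contributions add up to at least

$$
2A\delta\|w_T\|-A\langle S_T,w_T\rangle+\langle S_T,u-x_{T+1}\rangle. \tag{14}
$$

**Step 4: summation.** Recall that $w_0=0$. For $1\le t\le T$, the total coefficient of $\|w_t\|$ in (12)–(14) is

$$
\delta\big[(k-1)(A+B)+2A-k\big]=G(A+B-2).
$$

Since $S_{t-1}=S_t+g_t$, the inner products involving $w_t$ add up to

$$
B\langle S_{t-1},w_t\rangle-A\langle S_t,w_t\rangle\ge k\langle S_t,w_t\rangle-BG\|w_t\|.
$$

Finally, $G(A-2)=k\lambda$. Taking expectations in (11) therefore gives

$$
\mathbb E\,\psi(\tau_T+1,u)\ge\sum_{t=1}^T\Big[\lambda\|x_{t+1}-x_t\|+\langle S_t,x_{t+1}-x_t\rangle\Big]+\langle S_T,u-x_{T+1}\rangle.
$$

By summation by parts, the inner products on the right add up to $\sum_t\langle g_t,x_t-u\rangle$. The right side is thus at least $\mathrm{Regret}^\lambda_T(u)$. ∎

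## B Details on continuous time

### B.1 Proofs of Lemma 3 and Theorem 2

**Proof of Lemma 3.** The function $\psi$ is nonnegative because $V(s,0)\le0$. It is increasing in $s$ by (7), and lower semicontinuous in $u$ as a supremum of affine functions.

Fix $s>0$ and $S$, and choose $h$ with $\|h\|_*\le1$ and $\langle h,w\rangle=\|w\|$. Run a Brownian motion $W$ until it leaves $(-\delta,\delta)$. The exit time is $\delta^2\zeta$, and the exit sign $e$ is uniform and independent of it.

By Itô's formula and (7), $V(s+t,S+hW_t)$ is a local supermartingale. Until the exit, it is bounded below by a constant minus $\psi(s+\delta^2\zeta,u)$, which is integrable. Fatou's lemma gives $\mathbb EV(s+\delta^2\zeta,S+e\delta h)\le V(s,S)$. Hence

$$
\mathbb E\,\psi(s+\delta^2\zeta,u+ew)\ge\mathbb E\langle S+e\delta h,u+ew\rangle-V(s,S)=\langle S,u\rangle-V(s,S)+\delta\|w\|.
$$

The supremum over $S$ gives (6). For $s=0$, let $s\downarrow0$. The right side of (6) converges because $\zeta$ has no atoms and a monotone function has only countably many jumps. ∎

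**Proof of Theorem 2.** Let $\zeta_1,\zeta_2,\dots$ be independent copies of $\zeta$, independent of the chain. By (6), the function

$$
(n,u)\mapsto\mathbb E\,\psi\big(\delta^2(\zeta_1+\dots+\zeta_n),u\big)
$$

satisfies (1). It is tame, and it is lower semicontinuous by Fatou's lemma. Theorem 1 gives the regret bound with $\sigma_T=\delta^2\sum_{i\le\tau_T+1}\zeta_i$.

This variable has mean $\delta^2\mathbb E[\tau_T+1]$, which proves (2). By Bernstein's inequality, $\sum_{i\le n}\zeta_i\le(\sqrt n+Ky)^2$ with probability at least $1-e^{-y^2}$. Conditioning on $\tau_T$ and using the bound $2e^{-y^2}$ from Appendix A.1 proves (3). ∎

### B.2 A persistent adversary

The next lemma extends Lemma 1 to algorithms that pay for switching.

**Lemma 5.** *For each integer $J\ge1$ there is a random integer $\eta_J$, whose law depends only on $J$ and $\lambda/G$, with the following property. The regret function of any algorithm for the game $(G,\lambda)$ satisfies*

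$$
r(T,u)+(JG+\lambda)\|w\|\le\tfrac12\,\mathbb E\big[r(T+\eta_J,u+w)+r(T+\eta_J,u-w)\big]
$$

*whenever $u\pm w\in\mathcal X$. As $J\to\infty$, the variables $\kappa\eta_J/(JG)^2$ converge in law to $\zeta$, and each of their moments stays bounded.*

*Proof.* Fix the first $T$ gradients, and choose $h$ with $\|h\|_*\le1$ and $\langle h,w\rangle=\|w\|$.

**Step 1: the adversary.** Put $e_0=0$. Let $e_1,e_2,\dots$ be a symmetric Markov chain of signs, with $e_1$ uniform and $\mathbb E[e_{i+1}\mid e_i]=\lambda e_i/(G+\lambda)$. Then

$$
M_i=G(e_1+\dots+e_i)+\lambda e_i
$$

is a martingale. Its increments are $(G+\lambda)e_i-\lambda e_{i-1}$, and for $i\ge2$ they have conditional variance $\kappa$.

Let $n$ be the first time at which $|e_1+\dots+e_n|=J$. The adversary plays $g_{T+i}=-Ge_ih$ for $i\le n$. It then plays $\lceil\lambda/G\rceil$ equal gradients with sum $-\lambda e_nh$. Put $\eta_J=n+\lceil\lambda/G\rceil$. Over these rounds, $S$ changes by $(JG+\lambda)e_nh$. By symmetry, $e_n$ is uniform and independent of $\eta_J$.

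The time $n$ is also the first time at which $|M|$ reaches $JG+\lambda$. Given any history, the expected remaining time is at most $(JG+\lambda)^2/\kappa$. Thus $n$ has an exponential tail at this scale, which bounds the moments. Convergence in law follows from the functional central limit theorem for martingales with bounded increments.

**Step 2: the learner gains nothing on average.** Put $a_i=\langle h,x_{T+i}-u\rangle$, which is predictable. During the first $n$ new rounds, the switching cost is at least $\lambda\sum_{i<n}e_i(a_{i+1}-a_i)$.

The remaining rounds, if any, add $-\lambda e_n\bar a$ to the regret, where $\bar a$ is the average of their $a_i$. Their switching cost is at least $\lambda|\bar a-a_n|$. Together these add at least $-\lambda e_na_n$. Collecting terms,

$$
\mathrm{Regret}^\lambda_{T+\eta_J}(u)\ge\mathrm{Regret}^\lambda_T(u)+I_n,\qquad I_j=-\sum_{i\le j}a_i(M_i-M_{i-1}).
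$$

The same pathwise inequality holds if the adversary stops at $\min(j,n)$ instead of $n$. Hence the martingale $I_{\min(j,n)}$ is bounded above by the integrable variable $r(T+\eta_J,u)-\mathrm{Regret}^\lambda_T(u)$. The reverse Fatou lemma gives $\mathbb EI_n\ge0$.

**Step 3: the comparator.** Replacing $u$ by $u+e_nw$ increases the final regret by

$$
e_n\langle S_T,w\rangle+(JG+\lambda)\|w\|.
$$

The first term has mean zero. Take expectations, and then the supremum over the first $T$ gradients. ∎

### B.3 Proof of Theorem 3

Statement 3 clearly implies statement 1.

**From 2 to 3.** Apply Theorem 2 to the game $(\varepsilon_jG,\varepsilon_j\lambda)$ with $k=j$. By (3), there is a fixed nonnegative variable $Y$ with a Gaussian tail such that

$$
\bar r_j(s,u)\le\mathbb E\,\psi\Big(\big(\sqrt{(1+3/j)s}+K\varepsilon_j(G+\lambda)Y\big)^2,\;u\Big).
$$

Since $\psi$ is tame, so is $\sup_j\bar r_j$. The reverse Fatou lemma, the inequality $\psi\le b$ and the continuity of $b$ give $\limsup_j\bar r_j\le b$.

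**From 1 to 2.** Let $\psi_0=\limsup_j\bar r_j$. This function is nonnegative, tame, increasing in $s$, convex in $u$, and at most $b$.

Fix $\delta>0$. Put $J_j=\lceil\delta/(\varepsilon_jG)\rceil$ and $H_j=\varepsilon_j^2\kappa\,\eta_{J_j}$. Lemma 5 gives

$$
\bar r_j(s,u)+\delta\|w\|\le\tfrac12\,\mathbb E\big[\bar r_j(s+H_j,u+w)+\bar r_j(s+H_j,u-w)\big].
$$

By the Skorokhod representation theorem, we may assume that $H_j\to\delta^2\zeta$ almost surely. The integrands are uniformly integrable, by tameness and the moment bounds. Since $\zeta$ has no atoms, $s+\delta^2\zeta$ is almost surely a continuity point of both functions $\psi_0(\cdot,u\pm w)$. Monotonicity then gives

$$
\limsup_j\bar r_j(s+H_j,u\pm w)\le\psi_0(s+\delta^2\zeta,u\pm w)\quad\text{almost surely}.
$$

By the reverse Fatou lemma, $\psi_0$ satisfies (6).

It remains to arrange lower semicontinuity. Fix $u_0$ in the relative interior of $\mathcal X$, and put $u_\alpha=(1-\alpha)u+\alpha u_0$. The closure of the convex function $\psi_0(s,\cdot)$ is

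$$
\psi(s,u)=\lim_{\alpha\downarrow0}\psi_0(s,u_\alpha)\le\psi_0(s,u).
$$

Apply (6) for $\psi_0$ at $u_\alpha$, with displacement $(1-\alpha)w$, and let $\alpha\downarrow0$. By convexity the integrands are dominated by $\psi_0(\cdot,u\pm w)+\psi_0(\cdot,u_0)$. Hence $\psi$ satisfies (6), and it is admissible. ∎

## C Details on the deterministic clock

We prove Theorem 4 in four steps.

**Step 1: the predictions exist.** By (8), $\partial_s\psi\ge0$ and $\nabla^2\psi[v,v]>0$ for $v\ne0$. Apply Itô's formula to $\psi(s+t,u+W_tw/\delta)$ until $W$ leaves $(-\delta,\delta)$, and use (8) with $v=w/\delta$. This gives (6) for $s>0$. The stopping is justified because $\psi$ is convex in $u$ and grows at most linearly in $s$.

By Jensen's inequality, $(n,u)\mapsto\psi(s/2+n\delta^2,u)$ is then $\delta$-admissible for every $\delta$. Using (9) with $n\delta^2=s/2$ and $n\to\infty$ shows that $\psi(s,\cdot)$ is superlinear. The minimizers therefore exist and are unique.

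**Step 2: an inequality along a segment.** Fix $t$, a point $x'\in\mathcal X$, and numbers $0\le p<q$ with $q-p\ge\|g_t\|_*$. For $z\in[p,q]$, define

$$
s(z)=s_t+\frac{q^2-z^2}{3}+\frac23pq(p+q)\Big(\frac1z-\frac1q\Big),
$$

omitting the last term if $p=0$. Then $s(z)\ge s_t$ and $2s'+zs''=-2z$.

Let $x(z)$ be affine, with $x(q)=x_t$ and $x(p)=x'$, and let $v=(x_t-x')/(q-p)$ be its derivative. Evaluating $\psi$ and its derivatives at $(s(z),x(z))$, put

$$
N(z)=\psi+zs'\,\partial_s\psi,\qquad\Gamma(z)=z\langle\nabla\psi,v\rangle-N(z).
$$

The mixed derivatives cancel in $\Gamma'$. By (8) and concavity,

$$
\Gamma'(z)=z\nabla^2\psi[v,v]+2z\,\partial_s\psi-z(s')^2\partial_{ss}\psi\ge2z\|v\|.
$$

Integrating gives $\Gamma(q)-\Gamma(p)\ge(p+q)\|x'-x_t\|$.

The optimality of $x_t$ gives $\Gamma(q)\le q\langle S_{t-1},v\rangle-N(q)$. Suppose that either $p=0$, or $x'$ minimizes $\psi(s(p),\cdot)-\langle S_t,\cdot\rangle$. Then $\Gamma(p)\ge p\langle S_t,v\rangle-N(p)$. Since $qS_{t-1}-pS_t=(q-p)S_t+qg_t$, we conclude that

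$$
\langle S_t,x'-x_t\rangle+p\|x'-x_t\|\le N(p)-N(q). \tag{15}
$$

**Step 3: one round.** Put $N_t=\psi(s_t,x_t)-\beta\,\partial_s\psi(s_t,x_t)$. We claim that

$$
\langle S_t,x_{t+1}-x_t\rangle+\lambda\|x_{t+1}-x_t\|\le N_{t+1}-N_t. \tag{16}
$$

If $g_t=0$, both sides vanish. Otherwise, let $\gamma=\|g_t\|_*$ and choose

$$
q-p=\gamma,\qquad p+q=\sqrt{2\beta-\gamma^2/3}.
$$

Then $\frac23(p^2+pq+q^2)=\beta$ and $q^2-p^2=s_{t+1}-s_t$. The number $p$ decreases with $\gamma$ and equals $\lambda$ at $\gamma=G$, so $p\ge\lambda$. Direct substitution gives $-qs'(q)=\beta$, and hence $N(q)=N_t$.

Take $x'=x_{t+1}$. If $p>0$, then $s(p)=s_{t+1}$ and $-ps'(p)=\beta$, so $N(p)=N_{t+1}$. If $p=0$, then $s(0)=s_{t+1}-\beta$, and concavity gives $N(0)\le N_{t+1}$. In both cases, (15) implies (16).

**Step 4: summation.** In round $T$, use (15) with $p=0$, $q=G$ and $x'=u$. Since $\beta\ge\frac23G^2$, we have $N(q)\ge N_T$. Therefore

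$$
\langle S_T,u-x_T\rangle\le\psi(s_T+G^2/3,u)-N_T.
$$

Add (16) for $t<T$. By summation by parts, the left sides add up to $\mathrm{Regret}^\lambda_T(u)$. The right sides add up to $\psi(s_T+G^2/3,u)-N_1$. Since $s_1=\beta$, concavity gives $N_1\ge\lim_{s\downarrow0}\psi(s,x_1)\ge0$. This proves the first inequality.

The function $\gamma\mapsto\gamma\sqrt{2\beta-\gamma^2/3}$ is increasing on $[0,G]$ and equals $\kappa$ at $G$. Hence

$$
s_T+G^2/3\le\beta+\kappa(T-1)+G^2/3=\kappa T+2\lambda^2.\qquad∎
$$

## D Details on the minimax regret

We prove Theorem 5. Fix a pair $(G,\lambda)$ for which

$$
c=\liminf_{N\to\infty}\frac{\mathrm{Val}_N(G,\lambda)}{\sqrt{\kappa N}}
$$

is finite. By gradient descent and the equivalence of norms, $(1,0)$ is such a pair.

**Step 1: an admissible function.** Choose $N_j\to\infty$ attaining the lower limit. Take an algorithm within $1$ of optimal at horizon $N_j$, and restart it every $N_j$ rounds. If $D$ is the diameter of $\mathcal X$, its regret function after $n$ rounds is at most

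$$
\lceil n/N_j\rceil\big(\mathrm{Val}_{N_j}(G,\lambda)+1+\lambda D\big).
$$

Scale the game by $\varepsilon_j=(\kappa N_j)^{-1/2}$. This shows that $b(s,u)=c\lceil s\rceil$ is attainable. By Theorem 3, there is an admissible $\psi$ with $\psi(s,u)\le c\lceil s\rceil$.

**Step 2: transfer to any other game.** Take any $(G',\lambda')$ and any $T\ge1$. Put

$$
\kappa'=G'^2+2\lambda'G',\qquad y=\sqrt{\log(eT)},\qquad R=\sqrt{\kappa'T+3G'^2}+K(G'+\lambda')y,
$$

where $K$ is the constant in (3) for Theorem 2. Apply Theorem 2 with $k=T$ to the game $(G'/R,\lambda'/R)$. Using (3) with $y\sqrt i$ in place of $y$ gives $\mathbb P(\sigma_T>i)\le3e^{-iy^2}$ for every integer $i\ge1$. Therefore $\mathbb E\lceil\sigma_T\rceil\le1+2/T$. Scaling back, and enlarging $K$,

$$
\mathrm{Val}_T(G',\lambda')\le cR\,(1+2/T)\le c\Big(\sqrt{\kappa'T}+K(G'+\lambda')\sqrt{\log(eT)}\Big).
$$

Starting from $(1,0)$, this shows that the lower limit is finite for every pair. It then shows that the upper limit for any pair is at most the lower limit for any pair. All the limits therefore exist and have a common value $c_{\mathcal X}$, and the last display is the claimed bound. ∎
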